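\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\trust}{\textsc{TruSt}}
\newcommand{\sharpP}{\#\mathsf{P}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\parent}{\operatorname{parent}}
\newcommand{\ser}[1]{\langle #1\rangle}
\newcommand{\R}{\mathcal{R}}

\title{State Space Estimation by Reverse Search:\\
Short Proofs for Sequentially Consistent Read/Write Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of estimating the number $C(P)$ of maximal Mazurkiewicz traces of a bounded program $P$ whose deterministic threads read and write sequentially consistent memory. Balasubramanian et al.\ obtained a polynomial-time unbiased estimator by sampling a tree of quadratic depth and outdegree whose leaves are exactly these traces. Their proof rests on the correctness of the \trust{} model checking algorithm. We construct a different tree with the same guarantees and prove them from the definitions. The parent of a trace is obtained by exchanging two events and then running the threads to completion one at a time. A potential function bounds the depth, and a child is determined by its parent and the exchanged pair. We also shorten the proofs of their complexity results. One identity, for programs with two threads, one shared location and local registers, gives both $\sharpP$-hardness and inapproximability within $2^{n^{1-\epsilon}}$ unless $\mathsf{RP}=\mathsf{NP}$, where $n=|P|$. For $m$ threads, the tree gives a randomized constant-factor approximation in time $\tilde O(m^{n/2})$.
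\end{abstract}

\section{Introduction}

How many executions must a model checker examine before it is done with a concurrent program? For optimal dynamic partial order reduction (DPOR), the answer is the number $C(P)$ of maximal Mazurkiewicz traces of the program $P$. Balasubramanian, Khoshechin Jorshari, Majumdar, Mathur and Zhang~\cite{source} studied this number for bounded programs whose deterministic threads read and write sequentially consistent memory. We use that model throughout. They showed that $C(P)$ is hard to compute, even approximately, and turned to a statistical question.
\begin{quote}
\textbf{Unbiased estimation:} In time polynomial in $|P|$, sample a random number with mean $C(P)$.
\end{quote}

Unbiasedness alone is easy to achieve, since every $\sharpP$ function has such an estimator (see~\cite{coarser} and Section~\ref{sec:tree}). However, estimators that sample interleavings can have exponential variance even when $C(P)=1$. The main result of~\cite{source}, its Propositions~4.1 and~4.2, supplies a better space to sample from.
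\begin{quote}
\textbf{Estimation on a tree of traces:} The maximal traces of $P$ are exactly the leaves of a tree of depth and outdegree $O(|P|^2)$, in which the children of a node can be computed in polynomial time from that node and $P$. Knuth's random walk on this tree is therefore a polynomial-time unbiased estimator for $C(P)$.
\end{quote}

The difficulty lies in building the tree, which may neither repeat a trace nor have a dead end. In~\cite{source} it is the exploration tree of \trust~\cite{trust}. Its nodes are partial execution graphs carrying an insertion order. Its edges are three kinds of revisits, filtered by a consistency check and a maximality condition. That these rules reach every trace exactly once is imported from the completeness and optimality theorems of~\cite{trust}.

We avoid this machinery by using \emph{reverse search}~\cite{avisfukuda} on the maximal traces themselves. The root is the serial execution, which runs thread~1 to its end, then thread~2, and so on. In any other trace, some event causally precedes an event of a lower-numbered thread. We postpone one such event by a single step, finish the run serially, and call the result the parent. Each trace other than the root has one parent by definition. It remains only to show that the root is reached quickly and that the parent map can be inverted. Each takes one paragraph.

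\paragraph{Contributions.}
\begin{itemize}
\item We give a self-contained proof of the statement above, including its extension to stochastic enumeration (Section~\ref{sec:tree}). No result about DPOR is used.
\item We derive both hardness theorems of~\cite{source} from one program with two threads, one shared location and local registers, in place of three constructions (Section~\ref{sec:hard}, Appendix~\ref{app:hard}).
\item We prove the approximate counting theorem of~\cite{source} in a few lines, with a smaller running time (Section~\ref{sec:approx}).
\end{itemize}
Our tree replaces that of \trust{}, so we do not reprove the correctness of \trust{} itself. Blocking locks and weak memory, which~\cite{source} touches on outside its formal model, are not treated here.

\section{The Estimation Problem}

\subsection{Programs and Execution Graphs}

A program $P$ has threads $1,\dots,m$, which compute locally and read and write shared locations with fixed initial values. A thread's own history determines whether it has terminated and, if not, its next operation: a read of a given location, or a write of a given value to a given location. Operations never wait, and a read returns the latest value of its location. As in~\cite{source}, loops are unrolled, so $n=|P|$ bounds both $m$ and the number of operations in any execution. Executions can be simulated in time polynomial in $n$.

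An \emph{event} is named by its thread and its index in that thread, and is labeled by its operation and value. When comparing executions, we identify events by name. A \emph{run} is a sequence of events obtained by interleaving the threads from the initial state. It is \emph{complete} if all threads have terminated. Its \emph{execution graph} records the labeled events, the source of each read (a write or the initial value), and the order of the writes to each location. The graph of a complete run is called \emph{maximal}, and $C(P)$ is the number of maximal graphs.

Two events are \emph{dependent} if they belong to one thread, or if they access one location and at least one is a write. The \emph{causal order} $\preceq$ of a run is the partial order generated by its dependent pairs, each ordered as in the run. The \emph{past} of a set $X$ of events is $\{g : g\preceq g' \text{ for some } g'\in X\}$. A set is \emph{closed} if it equals its past. The following standard fact identifies execution graphs with Mazurkiewicz traces.

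\begin{lemma}\label{lem:linear}
The causal order of a run depends only on its graph $G$. The runs with graph $G$ are exactly the linear extensions of this order.
\end{lemma}
\begin{proof}
The graph records the order within each thread and the order of the writes to each location. A write precedes a read of the same location exactly when it is, or precedes, the source of that read. So $G$ determines the order of every dependent pair, and each of its runs is a linear extension of $\preceq$. Conversely, exchanging two adjacent events that are not dependent gives a run with the same graph, and such exchanges connect all linear extensions.
\end{proof}

\subsection{Canonical Words}\label{sec:canon}

A run is determined by its sequence of thread numbers. The \emph{canonical word} of a maximal graph is the lexicographically least such sequence among its runs, padded with $1$s to length $n$. By Lemma~\ref{lem:linear}, it is found by repeatedly removing the causally minimal event with the lowest thread number. Exactly $C(P)$ words of $\{1,\dots,m\}^n$ are canonical. To test a word in polynomial time, follow it until the run is complete, rejecting if it names a terminated thread before then, and compare it with the canonical word of the resulting graph.

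\subsection{Hardness of Counting}\label{sec:hard}

The next two statements contain Theorems~2.1 and~2.2 of~\cite{source}. As there, $\sharpP$-hardness refers to polynomial-time Turing reductions. The proofs are in Appendix~\ref{app:hard}.

\begin{theorem}\label{thm:exact}
Computing $C(P)$ is $\sharpP$-complete. It is $\sharpP$-hard already for programs with two threads, one shared location and local registers.
\end{theorem}

An \emph{$(r,\rho)$-approximate counter} is a randomized algorithm whose output lies between $C(P)/r$ and $rC(P)$ with probability at least $1-\rho$. The ratio $r$ may depend on $n$.

\begin{theorem}\label{thm:inapprox}
Fix $\epsilon>0$ and $\rho<1/2$. If there is a polynomial-time $(2^{n^{1-\epsilon}},\rho)$-approximate counter, even just for the restricted programs of Theorem~\ref{thm:exact}, then $\mathsf{RP}=\mathsf{NP}$. If it is deterministic, then $\mathsf{P}=\mathsf{NP}$.
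\end{theorem}

If each thread has only a constant number of registers, $\sharpP$-hardness still holds for two threads, and separately for two locations (Appendix~\ref{app:registers}).

\section{Unbiased Estimation from Reverse Search}\label{sec:tree}

Canonical words already give an unbiased estimator: draw a uniform word, and output $m^n$ if it is canonical and $0$ otherwise. Almost every sample may be wasted. We now construct a tree in which every node is one of the objects being counted.

\begin{theorem}\label{thm:tree}
The maximal execution graphs of $P$ are the nodes of a rooted tree $\R(P)$ of depth less than $n^2$ and outdegree at most $\binom n2$. The children of a node can be computed in polynomial time from that node and $P$.
\end{theorem}

Attaching one new leaf to every node gives the form used in~\cite{source}: a tree of depth and outdegree $O(n^2)$ whose leaves correspond one-to-one to the maximal graphs.

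\subsection{The Parent of an Execution Graph}

For a run $\sigma$, let $\ser{\sigma}$ be the maximal graph obtained by continuing $\sigma$ \emph{serially}: run thread~1 until it terminates, then thread~2, and so on. This depends only on the graph of $\sigma$. The root $G_0$ is the serial continuation of the empty run.

List the events of a maximal graph $G$ as $e_1,e_2,\dots$ in \emph{serial order}, that is, by thread number and then by index. Define the \emph{rank} of an event $g$ by
\[
\rk(g)=\min\{j : g\preceq e_j\}.
\]
Then $\rk(e_j)\le j$, and rank is monotone: $g\preceq g'$ implies $\rk(g)\le\rk(g')$. Call $e_j$ \emph{early} if $\rk(e_j)<j$.

\begin{lemma}\label{lem:serial}
Let $\sigma$ be a prefix of a run of $G$. Then $G=\ser{\sigma}$ if and only if $\sigma$ contains every early event of $G$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:linear}, $G=\ser\sigma$ exactly when the serial order on the events outside $\sigma$ respects $\preceq$. All causal successors of these events are also outside $\sigma$, so this says that none of them is early.
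\end{proof}

In particular, every maximal graph $G\ne G_0$ has an early event. For such a graph, define the following.
\begin{itemize}
\item Let $i$ be the largest rank of an early event, and put $e=e_i$.
\item Let $f$ be causally maximal among the early events of rank $i$. If there are several choices, take the last in serial order.
\item Let $D=\{g:\rk(g)\le i\}$, the past of $\{e_1,\dots,e_i\}$.
\item Let $u$ be any linear extension of $D\setminus\{e,f\}$.
\end{itemize}

\begin{lemma}\label{lem:shape}
The set $D\setminus\{e,f\}$ is closed, the events $e$ and $f$ belong to different threads, and $G=\ser{u\,f\,e}$.
\end{lemma}
\begin{proof}
Since $f$ is early and has rank $i$, it follows $e$ in serial order, although $f\preceq e$. So their threads differ. Suppose that $f\preceq g$ with $g\in D\setminus\{e\}$. By monotonicity, $g$ has rank $i$. As $g\ne e_i$, it is early, and the choice of $f$ forces $g=f$. Thus no event of $u$ lies causally above $f$, and hence none lies above $e$. It follows that $D\setminus\{e,f\}$ is closed and that $ufe$ is a prefix of a run of $G$. All early events lie in $D$, so Lemma~\ref{lem:serial} applies.
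\end{proof}

After $u$, the events $e$ and $f$ are the next events of two different threads. We may therefore run them in the other order, and we set
\[
G=\ser{u\,f\,e}\qquad\longmapsto\qquad \parent(G)=\ser{u\,e\,f}.
\]
The result does not depend on the choice of $u$, by Lemma~\ref{lem:linear}. Each of $e$ and $f$ keeps its location and remains a read or a write. A read may return a new value, so the two serial continuations may be entirely different.

Note that $u$ contains $e_1,\dots,e_{i-1}$, so every thread numbered below that of $e$ terminates within $u$. Hence \emph{the serial order of $\parent(G)$ also begins with $e_1,\dots,e_i$}.

\subsection{The Depth and the Children}

Define the potential
\[
\Phi(G)=\sum_{g\text{ early in }G}\bigl(n-\rk(g)\bigr).
\]
Every term is a positive integer, and $0\le\Phi(G)<n^2$.

\begin{lemma}\label{lem:depth}
If $G\neq G_0$, then $\Phi(\parent(G))<\Phi(G)$.
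\end{lemma}
\begin{proof}
Write $\rk'$ for rank in $G'=\parent(G)$. For $j<i$, the past of $e_j$ is determined by the common prefix $u$. So $G$ and $G'$ have the same events of each rank below $i$, and therefore $\rk'(g)\ge\rk(g)$ for all $g\in D$. Also $\rk'(f)>i=\rk(f)$, because $f$ now runs after all of $e_1,\dots,e_i$. Next, let $g$ be early in $G'$. Then $g\in D$ by Lemma~\ref{lem:serial}, so $g$ is an event $e_j$ of $G$. If $j\le i$, then $\rk(g)\le\rk'(g)<j$. If $j>i$, then $\rk(g)\le i<j$. In both cases $g$ is early in $G$. Thus, in passing from $\Phi(G)$ to $\Phi(G')$, no term appears or grows, and the term of $f$ shrinks or disappears.
\end{proof}

\begin{lemma}\label{lem:recover}
If $G\neq G_0$, then $D$ is the past of $X=\{e_1,\dots,e_i,f\}$ in $\parent(G)$.
\end{lemma}
\begin{proof}
The prefix $uef$ contains $X$ and has event set $D$, so the past of $X$ lies in $D$. Conversely, in $G$ every $g\in D$ reaches $X$ by an increasing chain of dependent pairs inside $D$. Stop the chain at its first element of $X$. It then has no step from $f$ to $e$. All other dependent pairs of $ufe$ are dependent and in the same order in $uef$, so the chain is also present in $\parent(G)$.
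\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
By Lemma~\ref{lem:depth}, following parents from any maximal graph leads to $G_0$ in fewer than $n^2$ steps. So the parent map defines a tree of the stated depth on all maximal graphs.

To find the children of a node $H$, list its events as $h_1,h_2,\dots$ in serial order. For each pair $i<j$ with $h_i,h_j$ in different threads, take the past of $\{h_1,\dots,h_i,h_j\}$ and delete $h_i$ and $h_j$. If the remaining set is closed, let $u$ be a linear extension of it. Then $h_i$ and $h_j$ are the next events of their threads after $u$, and we form the candidate $\ser{u\,h_j\,h_i}$.

By Lemmas~\ref{lem:shape} and~\ref{lem:recover}, each child of $H$ is the candidate for its own pair $(h_i,h_j)=(e,f)$. So the children are exactly the distinct candidates $G\ne G_0$ with $\parent(G)=H$. There are at most $\binom n2$ candidates. Forming and testing each one requires only transitive closures and simulations of $P$.
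\end{proof}

\subsection{The Estimator}

We apply stochastic enumeration~\cite{rubinstein,vaisman} to the nodes of $\R(P)$. As in~\cite{source}, a uniform choice from a finite list is a primitive operation.

\begin{quote}
\textbf{Algorithm R.} Given $P$ and an integer budget $B\ge1$, set $F=\{G_0\}$, $w=1$ and $Z=0$. While $F$ is nonempty, perform the following round.
\begin{enumerate}
\item Add $w|F|$ to $Z$, and compute the set $S$ of children of the nodes in $F$.
\item If $|S|\le B$, set $F=S$. Otherwise, let $F$ be a uniformly random $B$-element subset of $S$, and multiply $w$ by $|S|/B$.
\end{enumerate}
Output $Z$.
\end{quote}

For $B=1$ this is Knuth's estimator~\cite{knuth}. It walks down from the root and returns the integer $1+d_1+d_1d_2+\cdots$, where $d_1,d_2,\dots$ are the outdegrees it meets.

\begin{proposition}\label{prop:estimator}
\textbf{Algorithm R} runs in time polynomial in $n$ and $B$, and $\mathbb{E}[Z]=C(P)$.
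\end{proposition}
\begin{proof}
There are at most $n^2$ rounds, each expanding at most $B$ nodes, and all numbers have polynomially many bits. For a node $G$, let $W_G$ be the value of $w$ at the start of the round in which $G\in F$, or $0$ if there is no such round. Then $Z=\sum_G W_G$ and $W_{G_0}=1$. Given $S$, step~2 multiplies $w$ by the reciprocal of the probability that any particular member of $S$ is kept. Hence $\mathbb{E}[W_G]=\mathbb{E}[W_{\parent(G)}]$. By induction on depth, each of the $C(P)$ variables $W_G$ has mean $1$.
\end{proof}

\begin{example}
Let three threads perform, respectively, a read $r$, a write $w_1$ and a write $w_2$ of one location. Each of the six runs has its own graph. The tree consists of two paths from the root:
\begin{align*}
r\,w_1w_2&\;\longrightarrow\; r\,w_2w_1\;\longrightarrow\; w_2\,r\,w_1\;\longrightarrow\; w_2w_1r,\\
r\,w_1w_2&\;\longrightarrow\; w_1r\,w_2\;\longrightarrow\; w_1w_2\,r.
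\end{align*}
With $B=1$, the output is $7$ or $5$, each with probability $1/2$.
\end{example}

\begin{example}
In the ``hairbrush'' program of~\cite{source}, thread~1 reads a location once and thread~2 writes it $k$ times. Knuth's estimator on the \trust{} tree has variance exponential in $k$ on this program~\cite{source}. Our parent map moves the read back past one write, so $\R(P)$ is a path and \textbf{Algorithm R} always returns $k+1$.
\end{example}

\paragraph{Remarks.}
The output is always at least $1$, and it is exact when $C(P)=1$. We do not claim that its variance is always smaller than on the \trust{} tree. Depth-first search of $\R(P)$ lists each maximal graph once, with polynomial space and polynomial delay.

\section{An Approximate Counter in Square-Root Time}\label{sec:approx}

Section~5 of~\cite{source} gives a constant-factor approximate counter with running time $\tilde O(\sqrt M)$, where $M$ is of order $(n^2)^{n^2+1}$ and $\tilde O$ hides factors polynomial in $n$. We keep its strategy, due to Stockmeyer~\cite{stockmeyer}, of enumerating when the count is small and sampling when it is large. We can replace $M$ by $N=m^n\le n^n$.

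\begin{theorem}
For all constants $r>1$ and $0<\rho<1$, there is an $(r,\rho)$-approximate counter that runs in time $\tilde O(\sqrt N)$.
\end{theorem}
\begin{proof}
Search $\R(P)$ depth-first, stopping once more than $\sqrt N$ nodes have been found. If the tree is exhausted first, output its size. Otherwise $C=C(P)>\sqrt N$. Put $\delta=1-1/r$, draw $s=\lceil\sqrt N/(\rho\delta^2)\rceil$ independent uniform words from $\{1,\dots,m\}^n$, and output $N$ times the fraction that are canonical. The output has mean $C$ and variance at most $NC/s\le\rho\delta^2C^2$. By Chebyshev's inequality, with probability at least $1-\rho$ it lies in $[(1-\delta)C,(1+\delta)C]\subseteq[C/r,rC]$.
\end{proof}

\section{Related Work}

The problem and the results reproved here are due to Balasubramanian et al.~\cite{source}, as is the idea of applying Knuth's estimator and stochastic enumeration to an optimal DPOR tree. Zhang et al.~\cite{coarser} extend that approach to reads-from equivalence, again on the \trust{} tree. They also point out that membership in $\sharpP$ yields an unbiased estimator. Our reduction keeps an idea of~\cite{source}: races choose an assignment, and the value of the formula decides whether further racing reads take place.

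Reversing a race is the basic step of DPOR~\cite{dpor,optimal}. The two algorithms closest to our construction are \trust~\cite{trust} and POP~\cite{pop}, both optimal and both using polynomial space. The idea of obtaining a unique predecessor by completing a graph in a fixed way is already present in the maximality condition of \trust{}, which also covers weak memory models. POP builds a reversed execution from a prefix and the causal past of the second racing event, much as we build candidates, and it has quadratic recursion depth. It prevents duplicates by marking events and maintaining a compact description of sleep sets. In our tree, a candidate is accepted simply by recomputing its parent. To our knowledge, this parent map and its analysis are new.

That acceptance test is the reverse search principle of Avis and Fukuda~\cite{avisfukuda}. Avis and Devroye~\cite{avisdevroye} used random probes of a reverse search tree to estimate the number of vertices of a polyhedron. Canonical words are the lexicographic normal forms of trace theory~\cite{anisimov}, which de Colnet, Meel and Mathur~\cite{colnet} likewise use to place a trace counting problem in $\sharpP$.

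\section{Conclusions and Future Work}

For bounded read/write programs under sequential consistency, one exchange rule organizes all maximal traces into a tree that can be sampled in polynomial time. We have not implemented the estimator, and its variance and cost on realistic programs remain to be measured. The proof uses the fact that two pending operations can run in either order. It would be interesting to find equally simple parent maps for programs with locks and for weak memory models.

\appendix
\section{Proofs of the Hardness Results}\label{app:hard}

Let $\varphi$ be a CNF formula with $\ell$ variables and $\#\varphi$ satisfying assignments. Computing $\#\varphi$ is $\sharpP$-complete~\cite{valiant}. For $k\ge0$, the program $P_{\varphi,k}$ has one shared location $x$, initially $0$, and two threads.
\begin{quote}
\textbf{Thread 1} writes $1,2,\dots,\ell+k$ to $x$, in this order.

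\textbf{Thread 2} reads $x$ into the registers $a_1,\dots,a_{\ell+1}$, in this order. If $a_{\ell+1}=\ell$ and $(1-a_1,\,2-a_2,\,\dots,\,\ell-a_\ell)$ is a $0/1$ vector satisfying $\varphi$, it reads $x$ another $k$ times.
\end{quote}

\begin{lemma}\label{lem:identity}
$\displaystyle C(P_{\varphi,k})=\binom{2\ell+k+1}{\ell+1}+\left(\binom{2k}{k}-1\right)\#\varphi$.
\end{lemma}
\begin{proof}
A maximal graph is determined by the sequence of values read. The only constraint that scheduling imposes is that this sequence be weakly increasing in $\{0,\dots,\ell+k\}$. So there are $\binom{2\ell+k+1}{\ell+1}$ possibilities for $(a_1,\dots,a_{\ell+1})$. For every $b\in\{0,1\}^\ell$, the sequence $(1-b_1,\dots,\ell-b_\ell,\ell)$ is one of them, so exactly $\#\varphi$ possibilities pass the test. Each of these has $\binom{2k}{k}$ continuations, namely the weakly increasing sequences of length $k$ in $\{\ell,\dots,\ell+k\}$. Each of the others gives one graph.
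\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

The problem is in $\sharpP$ because $C(P)$ counts canonical words, which can be recognized in polynomial time (Section~\ref{sec:canon}). For hardness, Lemma~\ref{lem:identity} with $k=1$ gives $\#\varphi=C(P_{\varphi,1})-\binom{2\ell+2}{\ell+1}$. \qed

\subsection{Proof of Theorem~\ref{thm:inapprox}}

Take $k=\max\{\ell^2,|P_{\varphi,0}|,k_0\}$, where $k_0$ is a constant depending on $\epsilon$. The program $P_{\varphi,k}$ can be built in polynomial time and has size $n=O(k\log k)$. If $\varphi$ is unsatisfiable, Lemma~\ref{lem:identity} gives
\[
C(P_{\varphi,k})\le(2\ell+k+1)^{\ell+1}=2^{O(\sqrt k\log k)}.
\]
If $\varphi$ is satisfiable, it gives $C(P_{\varphi,k})\ge\binom{2k}{k}\ge2^k$. Both $\sqrt k\log k$ and $n^{1-\epsilon}$ are $o(k)$. So, for large enough $k_0$, an estimate within a factor $2^{n^{1-\epsilon}}$ exceeds $2^{k/2}$ exactly when $\varphi$ is satisfiable.

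A deterministic counter therefore puts SAT in $\mathsf P$. A randomized one decides SAT with error at most $\rho<1/2$. To make the error one-sided, reduce it by majority vote, search for a satisfying assignment one variable at a time, and accept only after checking that assignment. This puts SAT in $\mathsf{RP}$. \qed

\subsection{Threads with Few Registers}\label{app:registers}

Suppose that a thread may use only a constant number of registers. For hardness with two threads, store $a_1,\dots,a_{\ell+1}$ in locations accessed only by thread~2. These accesses are determined by the values read from $x$, so the count is unchanged.

For hardness with two locations, we reduce from the permanent of an $\ell\times\ell$ matrix $A$ with entries in $\{0,1\}$, which is $\sharpP$-hard~\cite{permanent}. The locations $x$ and $y$ are initially $0$, and each thread $t\in\{1,\dots,\ell\}$ runs
\[
a:=x;\quad \textbf{if } A_{t,a+1}=1 \textbf{ then } \{\,x:=a+1;\ \textbf{if } a+1=\ell \textbf{ then } y:=1\,\}.
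\]
A write of $j$ to $x$ ends a chain of $j$ distinct threads, the first reading the initial value and each later one reading from its predecessor. A thread that reads from this write is outside the chain, so always $a<\ell$. If $\ell$ is written, the chain contains every thread and determines the whole graph. Such graphs correspond to the orderings $t_1,\dots,t_\ell$ of the threads with $A_{t_j,j}=1$ for all $j$, so there are $\operatorname{per}A$ of them. Each has one write to $y$, and the other maximal graphs have none.

Now add a thread whose only operation is $y:=2$. A maximal graph with a write to $y$ extends in two ways, and any other extends in one. The count therefore increases by exactly $\operatorname{per}A$. \qed

\end{document}
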